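# Attracting Manifolds of Transformer Learning Dynamics in Inductive Reasoning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when training drives a Transformer onto the Invariant Manifold of Inductive Reasoning (IMIR), a low-dimensional space of interpretable circuits introduced by Musat et al. They proved that a model which starts on this manifold stays there, and left its attractivity open. For every depth, number of heads and block-list task, we extend their gradient confinement theorem to the whole parameter space. When the embedding dimension is large and common tokens are infrequent, we deduce that gradient descent with polynomially small weight decay converges exponentially fast to the IMIR from *every* initialization. For arbitrary token frequencies, every trajectory ends near a larger manifold on which each common token has its own circuit coefficients. The restriction on frequencies is necessary: we give a task on which almost every trajectory converges to a point away from the IMIR. Finally, we show that over finite horizons the IMIR also describes wide, randomly initialized attention-only Transformers whose query, key, value and projection matrices are all trained.

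## 1 Introduction

Transformers solve in-context tasks with a few recurring circuits, the best known being the induction head [1, 2]. It is much less clear why gradient descent, which moves every entry of every matrix, should arrive at such simple objects. Musat et al. [3] recently gave part of the explanation. Generalizing a result for two-layer models [4], they identified a subspace of weights, the IMIR, whose coordinates are elementary actions such as "attend to the previous position". Their main theorem says that the population gradient at a point of the IMIR lies in the IMIR. It therefore covers a set of initializations of measure zero.

Three questions remain. ① **Attraction** is observed experimentally in [3] and explicitly left unproved. In general symmetric learning problems, the subspace of equivariant weights is invariant but may be unstable [5]. The closest positive result we know, due to Nordenfors and Flinth [6], makes that subspace attractive through a sufficiently large penalty on the distance to it. Ordinary weight decay is known to favor symmetric solutions when it is large [7], and to drive two-layer networks to the principal subspace of their target [8]. ② **Token frequencies** affect which circuits form [9], but invariance holds for all frequencies and so cannot tell us which data make the IMIR stable. ③ **Trained value matrices** are treated only by a sketch in [3]. The theorem there fixes them to write into orthogonal subspaces, which requires width exponential in the depth.

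Our main result is that **the IMIR is a global attractor** when rare tokens dominate the data (addressing ①). We first prove an inequality, valid at all weights, that bounds the distance from the gradient to the IMIR by a small multiple of the distance from the weights to the IMIR. Gradient confinement is the case of distance zero. Because the multiple is small, ordinary weight decay of vanishing strength is enough for attraction. The optimizer needs no knowledge of the manifold, and the required strength does not depend on the initialization.

Section 2 describes the tasks, and Section 3 states these results. In Section 4.1 we show that frequent common tokens can destroy attraction (addressing ②). In Section 4.2 we train all attention matrices from Gaussian initialization, for arbitrary token frequencies (addressing ③ over finite horizons). The appendices contain complete proofs.

## 2 Inductive Tasks with Common and Rare Tokens

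### 2.1 Block-List Tasks

We use the task class of [3]. An input $w_1,\dots,w_N$ is divided into consecutive blocks of at most $k$ tokens, and the model must predict a label $y$. Associative recall, multi-hop induction and in-context $n$-grams are examples.

The vocabulary consists of $d\ge4$ **common tokens** and any finite number of **rare tokens**. The common tokens are matched in pairs, and $a'$ denotes the partner of $a$. Our bounds depend on the task through
$$f=\Pr(\text{the input contains a common token}),\qquad \varepsilon=f+\frac1d .$$
The experiments of [3] on competing induction heads and on circuit detection have $f=0$.

### 2.2 Data Symmetries

We make three assumptions, stated formally in Appendix A.1. First, relabeling the common tokens in a way that respects the matching does not change the task. Second, common tokens have centered one-hot embeddings $e_a$ spanning a space $\mathbb U^{(t)}$, while rare tokens receive new random embeddings in that space for each sequence. Third, positions have sinusoidal embeddings $p_i$ with an independent random offset for each block. They lie in a space $\mathbb U^{(p)}$ whose dimension is within a factor $\nu$ of $d$.

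## 3 Attracting Manifolds of Learning Dynamics

### 3.1 Transformer Architecture

We consider attention-only Transformers with $L$ layers and $H$ heads per layer. The inputs $x_i=e_{w_i}+p_i$ lie in $\mathbb U=\mathbb U^{(t)}\oplus\mathbb U^{(p)}\subseteq\mathbb R^D$. Starting from $\mathbf h^0_i=x_i$, layer $\ell$ computes
$$\mathbf h^\ell_i=\mathbf h^{\ell-1}_i+\sum_{h=1}^H V^{\ell,h}\sum_{j\le i}\alpha^{\ell,h}_{ij}\,\mathbf h^{\ell-1}_j,\qquad \alpha^{\ell,h}_{ij}\propto\exp\big\langle W_Q^{\ell,h}\mathbf h_i^{\ell-1},W_K^{\ell,h}\mathbf h_j^{\ell-1}\big\rangle,$$
where $V^{\ell,h}=W_P^{\ell,h}W_V^{\ell,h}$. Let $\mathbf I^{(t)}$ and $\mathbf I^{(p)}$ be the projections onto the token and position spaces. The output is $z=\mathbf I^{(t)}\bar W\mathbf h^L_N$. Token $w$ has logit $z_w=\langle e_w,z\rangle$ and softmax probability $P_w$. The population loss is $\mathcal L=-\mathbb E\log P_y$.

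Following the path expansion of [1], a **path** of length $\ell$ is a tuple $S=(h_1,\dots,h_\ell)\in\{0,\dots,H\}^\ell$. Let $V_S$ be the restriction of $V^{\ell,h_\ell}\cdots V^{1,h_1}$ to $\mathbb U$, with $V^{\ell,0}=I$. The loss depends only on the tuple $W$ of **circuit matrices**
$$A^{\ell,h}_{S,S'}=V_S^\top (W_Q^{\ell,h})^\top W_K^{\ell,h}V_{S'},\qquad B_S=\mathbf I^{(t)}\bar WV_S .$$
The attention matrices $A^{\ell,h}_{S,S'}:\mathbb U\to\mathbb U$ are indexed by paths of length $\ell-1$. The output matrices $B_S:\mathbb U\to\mathbb U^{(t)}$ are indexed by paths of length $L$.

Until Section 4.2 we use the **disentangled model** of [3] (see also [10, 11]). Its maps $V_S$ are fixed isometries with orthogonal ranges, and it trains $\bar W$ and the merged key–query matrices. The circuit matrices are then submatrices of the trained weights in an orthonormal basis. The other submatrices do not affect the loss and simply decay, so we take $W$ as the parameter.

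**Norms and training.** We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. For a tuple of matrices, set
$$\|W\|^2=\frac1d\sum_{X\in W}|X|_F^2,\qquad |W|_{\rm op}=\max_{X\in W}|X|_{\rm op}.$$
Thus $\|\mathbf I^{(t)}\|$ is of order one. Gradients, orthogonality and distances all refer to $\|\cdot\|$. We run gradient descent on $\mathcal L_\lambda=\mathcal L+\frac\lambda2\|W\|^2$:
$$W_{t+1}=(1-\eta\lambda)W_t-\eta\nabla\mathcal L(W_t).\tag{1}$$
In Euclidean units, the step size is $\eta d$ and the weight decay is $\lambda/d$.

The positive constants $c,C,q$ depend only on $L,H,N,\nu$ and may change from line to line. In particular, they do not depend on $d$, the number of rare tokens, or the task. We abbreviate $K_R=C(1+R)^q$.

### 3.2 Shared and Token-Wise Bases

Let $\mathbf C=\sum_ae_ae_{a'}^\top$ be the association matrix, and let $\mathbf M$ shift positions back by one. The **IMIR** $\mathcal S$ of [3] consists of the tuples in which every attention matrix $A$ and output matrix $B$ satisfy
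$$A\in\operatorname{span}\{\mathbf I^{(t)},\mathbf C,\mathbf I^{(p)},\mathbf M,\dots,\mathbf M^{k-1}\},\qquad B\in\operatorname{span}\{\mathbf I^{(t)},\mathbf C\}.$$

We also define the **token-wise manifold** $\mathcal T\supseteq\mathcal S$ by replacing $\mathbf I^{(t)}$ and $\mathbf C$ with all their summands $e_ae_a^\top$ and $e_ae_{a'}^\top$. Models in $\mathcal T$ use the same elementary actions, but each common token may use them with its own strengths. For fixed $L,H,k$, the dimensions of $\mathcal S$, $\mathcal T$ and the full space have orders $1$, $d$ and $d^2$.

### 3.3 Attractive Dynamics Theory

All results below are under Assumptions 1–3.

**Theorem 1 (Gradient Confinement off the Manifold).** *For every $W$ with $|W|_{\rm op}\le R$,*
$$\operatorname{dist}\big(\nabla\mathcal L(W),\mathcal S\big)\le K_R\,\varepsilon\,\operatorname{dist}(W,\mathcal S).$$

*Proof sketch.* The loss depends on each circuit matrix $X$ through bilinear features such as $x_i^\top Xx_j$. A unit perturbation orthogonal to $\mathcal S$ changes these features by $O(1/d)$ in mean square, except on pairs of equal or associated common tokens. The Hessian is therefore at most $K_R\varepsilon$ on directions orthogonal to $\mathcal S$, even at points far from $\mathcal S$. We integrate this bound from the nearest point of $\mathcal S$. Appendix A.2 gives the details.

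Taking $W\in\mathcal S$ recovers the main theorem of [3]. The factor $\varepsilon$ is what allows the next result.

**Theorem 2 (Global Attraction).** *Let $0<\lambda\le1$ and $0<\eta\le c\lambda$. Let $W_0$ be arbitrary, and put $t_0=\lceil C\log(2+|W_0|_{\rm op})/(\eta\lambda)\rceil$. The following hold for all $t\ge t_0$.*

*(a) If $\varepsilon\le c\lambda^q$, then*
$$\operatorname{dist}(W_t,\mathcal S)\le C\lambda^{-q}e^{-\eta\lambda(t-t_0)/2}.$$

*(b) For every value of $f$,*
$$\operatorname{dist}(W_t,\mathcal T)\le C\lambda^{-q}\big(e^{-\eta\lambda(t-t_0)}+d^{-1/2}\big).$$

*Proof sketch.* The main step is to show that every trajectory enters an operator-norm ball whose radius is polynomial in $1/\lambda$ and independent of $d$. For the output layer, this uses a Lyapunov function that combines the operator norm with the largest row norm. The gradient of an attention layer is bounded in terms of later layers only, so the estimate propagates backward. Inside the ball, Theorem 1 gives (a). Part (b) also uses convexity of the loss in the output weights. Appendix A.3 gives the details.

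**Corollary 1 (No Other Critical Points).** *If $0<\lambda\le1$ and $\varepsilon\le c\lambda^q$, the critical points of $\mathcal L_\lambda$ on the full parameter space are exactly the critical points of its restriction to $\mathcal S$.*

*Proof.* A critical point is a constant trajectory, so it lies in $\mathcal S$ by Theorem 2(a). Conversely, at a critical point of the restriction, the gradient is orthogonal to $\mathcal S$. It also lies in $\mathcal S$ by Theorem 1, so it vanishes. ∎

**The required weight decay vanishes.** When $f=0$, we may take $\lambda=Cd^{-1/q}$. Any circuit with coordinates polylogarithmic in $d$ then pays a penalty that tends to zero. Without the factor $\varepsilon$, a contraction argument would need $\lambda$ to dominate the whole Hessian. That would make the objective convex and exclude competition between local minima.

**Without weight decay, the distance changes slowly.** Suppose that $\lambda=0$, that $|W_s|_{\rm op}\le R$ for $s<t$, and that $\eta K_R\varepsilon\le\frac12$. Theorem 1 and (1) give
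$$e^{-2K_R\varepsilon\eta t}\operatorname{dist}(W_0,\mathcal S)\le\operatorname{dist}(W_t,\mathcal S)\le e^{K_R\varepsilon\eta t}\operatorname{dist}(W_0,\mathcal S).$$
So for $\eta t\ll1/(K_R\varepsilon)$, any gain in alignment with the IMIR must come from growth of the coordinates on it.

## 4 Understanding Symmetry Breaking

### 4.1 The Role of Data: Frequent Tokens Choose Different Circuits

Consider the following **in-context unigram task**. The input has two tokens, each in its own block. With probability $f$ they are a uniformly random pair of common tokens that are neither equal nor partners. Otherwise they are two different rare tokens. The label is one of the two, chosen uniformly. We take $L=H=1$ and $\dim\mathbb U^{(p)}=d$.

**Theorem 3 (Failure of Attraction).** *Let $0<f\le1$ and $0<\lambda<f/8$. There are $d_0$ and $\eta_0>0$, depending only on $f$ and $\lambda$, with the following property. If $d\ge d_0$ and $0<\eta\le\eta_0$, then for Lebesgue-almost every $W_0$, gradient descent on the unigram task converges to a point $W_\infty$ with*
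$$\operatorname{dist}(W_\infty,\mathcal S)\ge c\lambda(f-8\lambda).$$

*Proof sketch.* On $\mathcal S$ the two input tokens are equally useful, so attention is nearly uniform at critical points. The model gains by splitting the common tokens into two classes. One class attends to itself and has a large output weight, while the other attends away from itself and has a small one. Every critical point near $\mathcal S$ is therefore a strict saddle. Appendix B gives the details.

For large $d$, the IMIR thus attracts on every task when $f\le c\lambda^q$, and fails to attract on some task when $f>8\lambda$. A polynomial restriction on $f$ is unavoidable in Theorem 2(a), and $\mathcal T$ cannot be replaced by $\mathcal S$ in Theorem 2(b).

### 4.2 The Role of Initialization: Training All Attention Matrices

We now drop the disentangled parameterization. Let $\theta$ collect $\bar W$ and all the matrices $W_Q,W_K,W_V,W_P$, and let $W(\theta)$ be their circuit matrices. Any width $D\ge\dim\mathbb U$ and any head dimension at most $D$ are allowed. We initialize all entries independently from $\mathcal N(0,1/D)$. We then apply (1) to $\theta$ and the loss $\mathcal L(W(\theta))$, with $0\le\eta\lambda\le1$.

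**Theorem 4 (Confinement from Random Initialization).** *Fix $R>0$, an integer $T\ge0$ and $\delta\in(0,1)$. There are deterministic points $W_0^*,\dots,W_T^*\in\mathcal S$ with the following property. For any $n$ fixed pairs $(u,v)$ of unit vectors in $\mathbb U$, with probability at least $1-\delta$,*
$$|u^\top(X_t-X_t^*)v|\le K_R\,e^{K_R\eta t}\sqrt{\frac{\log(2n(T+1)/\delta)}{D}} .$$
*This holds simultaneously for all $n$ pairs, all corresponding matrices $X_t\in W(\theta_t)$ and $X_t^*\in W_t^*$, and all $t\le T$ such that $\max_{s\le t}|\theta_s|_{\rm op}\le R$.*

*For a suitable $R=R(\eta,T,L,H,N,\nu)$, the last condition holds for all $t\le T$ with probability at least $1-Ce^{-cD}$.*

*Proof sketch.* Training preserves the symmetry of the initial law, so the mean circuit lies in $\mathcal S$. This is the principle behind equivariance of ensembles [12, 13]. Our derivative bounds make the training map Lipschitz uniformly in the width and vocabulary. Gaussian concentration then passes from the mean to a single model. Appendix C gives the details.

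Choosing basis vectors for $u$ and $v$ shows that, for fixed $\eta$ and $T$, every entry of every circuit matrix is within $O(\sqrt{\log D/D})$ of an IMIR model with high probability. This requires neither weight decay nor a restriction on $f$.

## 5 Conclusion and Future Work

We strengthened invariance of the IMIR to global attraction, showed that frequent common tokens can prevent it, and extended confinement to randomly initialized models with trained value matrices. Three problems remain open.

**Sharp Exponents.** Our exponent $q$ grows exponentially with depth, and our constants are too large to cover the small experiments of [3]. We do not know the best exponent.

**Long Horizons.** Theorem 2 uses weight decay and the disentangled model. Without either, we do not determine the behavior as $t\to\infty$.

**Other Training Setups.** Like the main theorem of [3], our results concern population gradients and attention-only models. Minibatch noise and feed-forward layers would need further arguments.

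## References

[1] N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

[2] C. Olsson et al. In-context learning and induction heads. *Transformer Circuits Thread*, 2022.

[3] T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of Transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.

[4] T. Musat et al. On the emergence of induction heads for in-context learning. arXiv:2511.01033, 2025.

[5] O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.

[6] O. Nordenfors, A. Flinth. Data augmentation and regularization for learning group equivariance. arXiv:2502.06547, 2025.

[7] L. Ziyin. Symmetry induces structure and constraint of learning. arXiv:2309.16932, 2023.

[8] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. arXiv:2209.14863, 2022.

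[9] S. Chan et al. Data distributional properties drive emergent in-context learning in transformers. *NeurIPS*, 2022.

[10] D. Friedman, A. Wettig, D. Chen. Learning transformer programs. *NeurIPS*, 2023.

[11] E. Nichani, A. Damian, J. D. Lee. How transformers learn causal structure with gradient descent. *ICML*, 2024.

[12] J. E. Gerken, P. Kessel. Emergent equivariance in deep ensembles. *ICML*, 2024.

[13] O. Nordenfors, A. Flinth. Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452, 2024.

[14] Q. Huang et al. Lexinvariant language models. *NeurIPS*, 2023.

[15] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16(2), 2005.

[16] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[17] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

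[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Details of the Attraction Results

### A.1 Assumptions

**Assumption 1 (Token symmetry).** The joint law of the block lengths, input and label is invariant under every permutation of the common tokens that preserves the matching.

**Assumption 2 (Token embeddings).** Let $\mathbb U^{(t)}=\mathbf 1^\perp\subset\mathbb R^d$. For common $a$, the embedding $e_a$ is the projection of the $a$-th standard basis vector onto $\mathbb U^{(t)}$. Rare embeddings are independent of each other and of the sequence, and are uniform on the sphere of radius $|e_a|$ in $\mathbb U^{(t)}$.

In [3] the common embeddings are required to be orthogonal and to sum to zero, which nonzero vectors cannot do. Centering an orthonormal family resolves this and leaves the IMIR unchanged. For rare tokens, [3] prescribes resampling [14] from a law with the same first two moments as the common tokens. We take the spherical law with those moments. We will repeatedly use
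$$\sum_ae_a=0,\qquad\sum_ae_ae_a^\top=\mathbf I^{(t)},\qquad\langle e_a,e_b\rangle=1_{a=b}-1/d .$$

**Assumption 3 (Position embeddings).** Identify $\mathbb U^{(p)}=\mathbb R^{2m}$ with $\mathbb C^m$, where $d/\nu\le2m\le\nu d$. Let $\mathbf M=\operatorname{diag}(\zeta_1,\dots,\zeta_m)$ with $\zeta_j^k=1$. Each block has an offset vector $o$ whose coordinates are independent and uniform on the circle of radius $m^{-1/2}$. The offsets are independent of each other and of all other randomness. The $i$-th position of the block has embedding $\mathbf M^{-i}o$.

These are the sinusoidal embeddings of [3], scaled to unit norm.

### A.2 Proof of Theorem 1

We first recall the symmetry argument. We then bound derivatives of the loss by a quadratic form, and estimate that form on directions orthogonal to $\mathcal S$.

#### A.2.1 Symmetry

Let $G$ be the product of two compact groups. The first consists of the matching-preserving permutations, acting on $\mathbb U^{(t)}$. The second consists of the orthogonal maps of $\mathbb U^{(p)}$ that commute with $\mathbf M$ and preserve the law of an offset vector. An element $g\in G$ acts on each circuit matrix by $X\mapsto gXg^\top$. The next lemma is the argument of [3], adapted to our assumptions.

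**Lemma 1.** *The loss is $G$-invariant, and the fixed space of $G$ is $\mathcal S$. Consequently $\nabla\mathcal L(\mathcal S)\subseteq\mathcal S$, and orthogonal projection onto $\mathcal S$ does not increase $|\cdot|_{\rm op}$.*

*Proof.* Applying $g$ to the circuit matrices and to all embeddings preserves every score and logit, by (2) below. It also preserves the joint law of the embedded input, the embedded label and the collection of vocabulary embeddings. Hence the loss is invariant.

The matrices spanning $\mathcal S$ commute with $G$. Conversely, suppose that $X$ commutes with $G$. Since $\mathbf I^{(t)}-\mathbf I^{(p)}\in G$, the matrix $X$ does not mix tokens and positions. Its token part, viewed as a $d\times d$ matrix, is constant on three orbits: equal pairs, partners, and all other pairs. The all-ones matrix vanishes on $\mathbb U^{(t)}$, so this part lies in $\operatorname{span}\{\mathbf I^{(t)},\mathbf C\}$.

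The position part commutes with all rotations of individual coordinates, so it equals $\operatorname{diag}(c_j)$ with $c_j\in\mathbb C$. If $\zeta_j=\zeta_{j'}$, the swap of these coordinates lies in $G$, which gives $c_j=c_{j'}$. If $\zeta_j=\bar\zeta_{j'}$, where $j=j'$ is allowed, the swap followed by conjugation of these coordinates lies in $G$, which gives $c_j=\bar c_{j'}$. Interpolation at the $k$-th roots of unity now gives a real polynomial of degree less than $k$ taking the value $c_j$ at each $\zeta_j$. So the fixed space is $\mathcal S$.

The gradient of an invariant function at a fixed point is fixed. The projection onto $\mathcal S$ is the average over $G$, so it does not increase operator norms. ∎

#### A.2.2 Forward and Backward Pass

Define row-stochastic $N\times N$ matrices by $\Pi^\varnothing=I$, $\Pi^{(S,0)}=\Pi^S$ and $\Pi^{(S,h)}=\alpha^{\ell,h}\Pi^S$, where $S$ has length $\ell-1$. By induction, $\mathbf h_i^\ell=\sum_SV_S\sum_j\Pi^S_{ij}x_j$. The score matrices and logits are therefore
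$$s^{\ell,h}=\sum_{S,S'}\Pi^S\big[x_i^\top A^{\ell,h}_{S,S'}x_j\big]_{ij}(\Pi^{S'})^\top,\qquad z_w=\sum_{S,j}\Pi^S_{Nj}\,e_w^\top B_Sx_j.\tag{2}$$
We call the numbers $x_i^\top Ax_j$ and $e_w^\top Bx_j$ **features**. They are linear in $W$. For a direction $\Delta$, define
$$Y_w(\Delta)^2=\sum_{A\in\Delta}\sum_{i,j}(x_i^\top Ax_j)^2+\sum_{B\in\Delta}\sum_j(e_w^\top Bx_j)^2,$$
$$Q_W(\Delta)=\mathbb E\sum_w(P_w+1_{w=y})\,Y_w(\Delta)^2 .$$
Here $A$ and $B$ range over the attention and output matrices of $\Delta$, and $P_w$ is computed at $W$.

**Lemma 2.** *If $|W|_{\rm op}\le R$, then*
$$|\mathcal L'(W)[\Delta]|\le K_R\sqrt{Q_W(\Delta)},\qquad|\mathcal L''(W)[\Delta,\tilde\Delta]|\le K_R\sqrt{Q_W(\Delta)\,Q_W(\tilde\Delta)} .$$

*Proof.* Each logit depends on at most $C$ features, each bounded by $2R$. The entries of $\Pi^S$ lie in $[0,1]$, and the attention softmax has bounded first and second derivatives. Induction over the layers in (2) shows that the first and second partial derivatives of $z_w$ in the features are at most $K_R$. Thus
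$$|z_w'[\Delta]|\le K_RY_w(\Delta),\qquad|z_w''[\Delta,\tilde\Delta]|\le K_RY_w(\Delta)Y_w(\tilde\Delta).$$
The first derivative of $-\log P_y$ is $\sum_w(P_w-1_{w=y})z_w'[\Delta]$. Its second derivative is
$$\operatorname{Cov}_{w\sim P}\big(z'_w[\Delta],z_w'[\tilde\Delta]\big)+\sum_w(P_w-1_{w=y})\,z_w''[\Delta,\tilde\Delta].$$
Take expectations and apply Cauchy–Schwarz. All embeddings are bounded, which justifies differentiation under the expectation. ∎

#### A.2.3 Moments of the Embeddings

The **pattern** of an example is its orbit under the permutations in Assumption 1. It records the block lengths, the rare tokens, and which common tokens are equal or partners. Given the pattern, each common token is uniform. Two common tokens that are neither equal nor partners are uniform over the $d(d-2)$ such pairs.

Call the vectors $e_{w_i}$, $p_i$ and $e_y$ **atoms**. Two atoms are **linked** if they embed equal or partner common tokens.

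**Lemma 3.** *Conditionally on the pattern, the following hold for atoms $\xi,\tilde\xi$, fixed vectors $v,\tilde v$ and a fixed matrix $X$.*

*(i) $\mathbb E\langle\xi,v\rangle^2\le C|v|^2/d$, and hence $\mathbb E|X\xi|^2\le C|X|_F^2/d$.*

*(ii) Unless both atoms are common tokens, $\mathbb E\langle\xi,v\rangle^2\langle\tilde\xi,\tilde v\rangle^2\le C|v|^2|\tilde v|^2/d^2$.*

*(iii) If $X$ is a matrix of a direction orthogonal to $\mathcal S$ and the atoms are not linked, then $\mathbb E(\tilde\xi^\top X\xi)^2\le C|X|_F^2/d^2$.*

*Proof.* Token atoms have second moment $\mathbf I^{(t)}/d$, and position atoms have second moment $\mathbf I^{(p)}/(2m)$. This gives (i).

For a rare token, the even moments of $\langle\xi,v\rangle$ are at most those of $\mathcal N(0,|v|^2/d)$. For a position, $\langle\xi,v\rangle$ is a sum of independent centered terms bounded by $|v_j|/\sqrt m$. In both cases the fourth moment is at most $C|v|^4/d^2$. Now (ii) follows from independence if one atom is common, and from Cauchy–Schwarz otherwise.

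For (iii) there are four cases.

- *Independent atoms.* Apply (i) twice.
- *Two common tokens that are not linked.* Use $\sum_{a,b}(e_a^\top Xe_b)^2\le|X|_F^2$.
- *The same rare token.* The token part of $X$ has trace zero. For $\xi$ uniform on a sphere of radius at most one in $\mathbb R^{d-1}$, the fourth-moment formula then gives $\mathbb E(\xi^\top X\xi)^2\le2|X|_F^2/(d^2-1)$.
- *Two positions in one block.* The feature is $p^\top X\mathbf M^jp$ for some $j$, where $p$ has the law of an offset vector. Its mean is $\operatorname{tr}(X\mathbf M^j)/(2m)=0$. Expand it over unordered pairs of complex coordinates. The resulting terms are uncorrelated, and their second moments sum to at most $C|X|_F^2/m^2$. ∎

We also need to control the output softmax. The common logits sum to zero, so its denominator is at least $d$ by Jensen's inequality. Hence, for every token $w$,
$$P_w\le\min\{1,e^{z_w}/d\}\le3/d+z_w^2.\tag{3}$$
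Call a rare token **fresh** if it does not occur in the input.

**Lemma 4.** *Suppose that the output matrices have operator norm at most $\rho$. If the vector $v$ is a function of $x_1,\dots,x_N$, then*
$$\mathbb E\sum_{w\ \rm fresh}P_w\langle e_w,v\rangle^2\le C(1+\rho)\,\mathbb E|v|^2/d .$$

*Proof.* Condition on the input and its embeddings. This fixes $v$ and $z$, with $|z|\le C\rho$, and the fresh embeddings remain independent and spherical. We may assume that $v\ne0$ and that there are $n\ge1$ fresh tokens. Let $\tilde P$ be $P$ normalized on these tokens, so that $P_w\le\tilde P_w\le e^{2|z|}/n$.

Put $\gamma_w=d\langle e_w,v\rangle^2/(4|v|^2)$. Comparison with Gaussian moments gives $\mathbb Ee^{\gamma_w}\le\sqrt2$. By Jensen's inequality,
$$\sum_w\tilde P_w\gamma_w\le\log\sum_w\tilde P_we^{\gamma_w}\le2|z|+\log\Big(\frac1n\sum_we^{\gamma_w}\Big).$$
The right side has conditional expectation at most $2|z|+\log\sqrt2$. ∎

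#### A.2.4 Transversal Directions

**Lemma 5.** *Let $|W|_{\rm op}\le R$. Then $Q_W(\Delta)\le C\|\Delta\|^2$ for all $\Delta$, and $Q_W(\Delta)\le K_R\,\varepsilon\|\Delta\|^2$ for all $\Delta\perp\mathcal S$.*

*Proof.* Each feature of a matrix $X\in\Delta$ is at most $\sqrt2|Xx_j|$ in absolute value, so the first claim follows from Lemma 3(i).

For the second claim, split each $x_i$ into its two atoms. Then $Q_W(\Delta)$ is at most $C$ times a sum of boundedly many expectations of the following four types, in which $X\in\Delta$ and $\xi$ is an input atom.

*Type 1: $(\tilde\xi^\top X\xi)^2$ for an atom $\tilde\xi$.* This covers the attention features, the label, and the rare tokens of the input, for which we use $P_w\le1$. Patterns in which the atoms are not linked contribute at most $C\|\Delta\|^2/d$, by Lemma 3(iii). The other patterns have total probability at most $f$ and contribute at most $Cf\|\Delta\|^2$, by Lemma 3(i).

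*Type 2: $\sum_{w\ \rm fresh}P_w\langle e_w,X\xi\rangle^2$.* Lemmas 4 and 3(i) give the bound $K_R\|\Delta\|^2/d$.

*Type 3: $\sum_{a\ \rm common}P_a\langle e_a,X\xi\rangle^2$, where $\xi$ is not a common token.* By (2),
$$z_a^2\le C\sum_{S,\tilde\xi}\langle B_S^\top e_a,\tilde\xi\rangle^2,\tag{4}$$
where $B_S$ ranges over the output matrices of $W$ and $\tilde\xi$ over the input atoms. So (3) and Lemma 3(i)–(ii) bound the expectation of the $a$-th term by $C(1+R^2)|X^\top e_a|^2/d^2$. Summing over $a$ gives $K_R\|\Delta\|^2/d$.

*Type 4: the same sum, where $\xi$ is a common token.* The sum is at most $|X\xi|^2$, and such patterns have total probability at most $f$. They contribute at most $Cf\|\Delta\|^2$. ∎

*Proof of Theorem 1.* Write $W=W_\parallel+W_\perp$ with $W_\parallel\in\mathcal S$ and $W_\perp\perp\mathcal S$. By Lemma 1, the segment from $W_\parallel$ to $W$ lies in the ball $|\cdot|_{\rm op}\le R$, and $\nabla\mathcal L(W_\parallel)\in\mathcal S$. For a unit direction $\Delta\perp\mathcal S$, Lemmas 2 and 5 give
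$$|\langle\nabla\mathcal L(W),\Delta\rangle|=\Big|\int_0^1\mathcal L''(W_\parallel+sW_\perp)[W_\perp,\Delta]\,ds\Big|\le K_R\,\varepsilon\|W_\perp\| .$$
Take the supremum over $\Delta$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 An Absorbing Ball

**Lemma 6.** *For $\lambda,\eta,t_0$ as in Theorem 2 and every $f$, we have $|W_t|_{\rm op}\le C\lambda^{-q}$ for all $t\ge t_0$.*

*Proof.* Concatenate the output matrices into one matrix $B$, so that $z=B\mathbf h$ with $\mathbf h=(\sum_j\Pi^S_{Nj}x_j)_S$. Put
$$\rho=|B|_{\rm op},\qquad r=\max_{a\ \rm common}|B^\top e_a|\le\rho .$$
A subscript $+$ denotes the value after one step.

For a fixed $v=(v_S)_S$ we have $\langle\mathbf h,v\rangle^2\le C\sum_{S,j}\langle x_j,v_S\rangle^2$, whatever the attention weights are. Hence, for any scalar random variable $\gamma$,
$$\mathbb E\langle\mathbf h,v\rangle^2\le C|v|^2/d,\qquad|d\,\mathbb E[\gamma\mathbf h]|\le C\sqrt{d\,\mathbb E\gamma^2}.\tag{5}$$

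**Output operator norm.** We have $\nabla_B\mathcal L=d\,\mathbb E[(\mu^c+\mu^r-e_y)\mathbf h^\top]$, where $\mu^c$ and $\mu^r$ are the sums of $P_we_w$ over common and rare tokens. By (3) and (5),
$$\mathbb EP_a\le C(1+|B^\top e_a|^2)/d.\tag{6}$$
For a fixed unit vector $u$, Cauchy–Schwarz, (6), and Lemmas 3(i) and 4 give
$$\mathbb E\langle\mu^c,u\rangle^2\le\sum_a\langle e_a,u\rangle^2\,\mathbb EP_a\le\frac{C(1+r^2)}d,\qquad\mathbb E\langle\mu^r-e_y,u\rangle^2\le\frac{C(1+\rho)}d.\tag{7}$$
With (5), this yields
$$|\nabla_B\mathcal L|_{\rm op}\le C(\sqrt{1+\rho}+r),\qquad\rho_+\le(1-\eta\lambda)\rho+C\eta(\sqrt{1+\rho}+r).\tag{8}$$

**Output rows.** The row $\mathbf b=B^\top e_a$ satisfies $\mathbf b_+=(1-\eta\lambda)\mathbf b+\eta(g_1-g_2)$, where
$$g_1=d\,\mathbb E\Big[\Big(\langle e_y-\mu^r,e_a\rangle+\frac1d\sum_{b\ \rm common}P_b\Big)\mathbf h\Big],\qquad g_2=d\,\mathbb E[P_a\mathbf h].$$
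By (5)–(7), $|g_1|\le C\sqrt{1+\rho}$ and $|g_2|\le C(1+|\mathbf b|)$. Moreover, (3) gives $dP_az_a\ge z_ae^{z_a}\ge-1$ when $z_a<0$. Thus
$$\langle\mathbf b,g_2\rangle=d\,\mathbb E[P_az_a]\ge-1 .$$
Expanding the square,
$$|\mathbf b_+|^2\le(1-\eta\lambda)|\mathbf b|^2+C\eta|\mathbf b|\sqrt{1+\rho}+2\eta+C\eta^2(1+\rho+|\mathbf b|^2).$$
Young's inequality and $\eta\le c\lambda$ now give a constant $C_1\ge1$ such that
$$r_+^2\le(1-\eta\lambda/2)\,r^2+C_1(\eta/\lambda)(1+\rho).\tag{9}$$

**Combining the two.** Set $\kappa=\lambda^2/(4C_1)$ and $\Phi=\rho+\kappa r^2$. In (8), use
$$C\sqrt{1+\rho}\le\frac\lambda4(1+\rho)+\frac{C^2}\lambda,\qquad Cr\le\frac\lambda4\kappa r^2+\frac{C^2}{\lambda\kappa}.$$
Adding $\kappa$ times (9) gives $\Phi_+\le(1-\eta\lambda/4)\Phi+C\eta\lambda^{-3}$. Therefore
$$\rho_t\le C\lambda^{-4}+C(1+|W_0|_{\rm op})^2e^{-\eta\lambda t/4}.\tag{10}$$

**Attention layers.** Let $R_\ell$ be the largest operator norm of an attention matrix in layer $\ell$, and let $R_{L+1}=\rho$. Differentiate (2) with respect to one feature of layer $\ell$. Path matrices of length less than $\ell$ do not depend on it, so those of length $\ell$ have derivative at most $C$. Each later layer $\ell'$, including the output layer, multiplies this bound by at most $C(1+R_{\ell'})$.

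For $A$ in layer $\ell$, it follows that $\nabla_A\mathcal L=d\sum_{i,j}\mathbb E[\gamma_{ij}x_ix_j^\top]$ with $|\gamma_{ij}|\le C\prod_{\ell'>\ell}(1+R_{\ell'})$. Cauchy–Schwarz and Lemma 3(i) give
$$|\nabla_A\mathcal L|_{\rm op}\le C\prod_{\ell'=\ell+1}^{L+1}(1+R_{\ell'}).\tag{11}$$

Call a nonnegative sequence *tame* if it is bounded by
$$C\lambda^{-q}\big(1+(1+|W_0|_{\rm op})^qe^{-\eta\lambda t/4}\big)$$
for some $C,q$. Sums and products of tame sequences are tame. Also, if $F_t$ is tame, $u_0\le|W_0|_{\rm op}$ and $u_{t+1}\le(1-\eta\lambda)u_t+\eta F_t$, then $u_t$ is tame. This follows from
$$\eta\sum_{s<t}(1-\eta\lambda)^{t-1-s}\le\lambda^{-1},\qquad\eta\sum_{s<t}(1-\eta\lambda)^{t-1-s}e^{-\eta\lambda s/4}\le C\lambda^{-1}e^{-\eta\lambda t/4}.$$
By (10), (11) and backward induction on $\ell$, every $R_\ell$ is tame. The choice of $t_0$ finishes the proof. ∎

#### A.3.2 Attraction to the IMIR

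Let $R=C\lambda^{-q}$ be the radius in Lemma 6. For $t\ge t_0$, Theorem 1 and (1) give
$$\operatorname{dist}(W_{t+1},\mathcal S)\le(1-\eta\lambda+\eta K_R\varepsilon)\operatorname{dist}(W_t,\mathcal S).$$
The constant $K_R$ is polynomial in $1/\lambda$. After enlarging $q$ and decreasing $c$, the hypothesis $\varepsilon\le c\lambda^q$ therefore implies $K_R\varepsilon\le\lambda/2$. Since $\|W_{t_0}\|\le CR$, part (a) follows.

#### A.3.3 Attraction to the Token-Wise Manifold

For $d<12$, part (b) follows from Lemma 6. Assume that $d\ge12$.

**Projection onto $\mathcal T$.** The $2d$ matrices $e_ae_b^\top$ with $b\in\{a,a'\}$ have Frobenius inner products $(1_{a=\tilde a}-1/d)(1_{b=\tilde b}-1/d)$. Their Gram matrix differs from the identity by a matrix whose absolute row sums are at most $6/d\le1/2$. So if $|X|_{\rm op}\le R$, the projection of $X$ onto their span has the form
$$\sum_ae_a(\beta_ae_a+\gamma_ae_{a'})^\top,\qquad|\beta_a|,|\gamma_a|\le2R.\tag{12}$$
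In particular, this projection has operator norm at most $4R$.

**Lemma 7.** *Let $|W|_{\rm op}\le R$ and $\Delta\perp\mathcal T$. Suppose that the output matrices of $\Delta$ vanish, or that those of $W$ are token-wise. Then $Q_W(\Delta)\le K_R\|\Delta\|^2/d$.*

*Proof.* In the proof of Lemma 5, only linked atoms of Type 1 and terms of Type 4 exceeded this bound. The former now vanish, because $e_a^\top Xe_b=0$ for $X\in\Delta$ and $a\in\{b,b'\}$. The latter are absent under the first hypothesis.

Under the second hypothesis, condition on the pattern and on $\xi=e_b$. Only tokens $a\notin\{b,b'\}$ contribute to Type 4. By (4) and (12),
$$z_a^2\le CR^2\Big(\frac1d+\sum_j\langle e_a,e_{w_j}\rangle^2+\sum_j\langle e_{a'},e_{w_j}\rangle^2\Big).$$
Each $w_j$ is rare, or lies in $\{b,b'\}$, or is uniform over the other $d-2$ common tokens. In each case the squared inner products above have conditional mean at most $C/d$. By (3), the conditional mean of $P_a$ is at most $K_R/d$. Averaging over $b$ bounds the Type 4 term by
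$$\frac{K_R}{d^2}\sum_{a,b}(e_a^\top Xe_b)^2\le\frac{K_R\|\Delta\|^2}{d}.\qquad∎$$

*Proof of part (b).* Fix $t\ge t_0$, and write $W_t=(\mathbf A,\mathbf B)$ for its attention and output parts. We use $\mathcal T$ also for the corresponding factors of the token-wise manifold. Lemmas 2 and 7 give
$$\operatorname{dist}(\mathbf A_+,\mathcal T)\le(1-\eta\lambda)\operatorname{dist}(\mathbf A,\mathcal T)+\eta K_Rd^{-1/2}.$$

For fixed $\mathbf A$, the second derivative of the loss in an output direction $\Delta$ is $\mathbb E\operatorname{Var}_{w\sim P}\langle e_w,\Delta\mathbf h\rangle$. By (5), it lies between $0$ and $C\|\Delta\|^2$. Since $\eta\le c$, the update map $F$ of the output weights is $(1-\eta\lambda)$-Lipschitz.

Let $\mathbf B^\circ$ be the projection of $\mathbf B$ onto $\mathcal T$. It has operator norm at most $4R$, so Lemmas 2 and 7 apply at $(\mathbf A,\mathbf B^\circ)$. Hence
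$$\begin{aligned}\operatorname{dist}(\mathbf B_+,\mathcal T)&\le\|F(\mathbf B)-F(\mathbf B^\circ)\|+\operatorname{dist}(F(\mathbf B^\circ),\mathcal T)\\&\le(1-\eta\lambda)\operatorname{dist}(\mathbf B,\mathcal T)+\eta K_Rd^{-1/2}.\end{aligned}$$
Iterating both inequalities from $t_0$ proves (b). ∎

## B Proof of Theorem 3

The circuit matrices are $A,B_0,B_1$. Let $\sigma$ be the logistic function, and define
$$s(X)=x_2^\top X(x_2-x_1),\qquad J(X)=\tfrac12(e_{w_1}+e_{w_2})^\top X(x_2-x_1).$$
Then $z=B_0x_2+B_1x_1+\sigma(s(A))B_1(x_2-x_1)$. Averaging over the label gives
$$\mathcal L=\mathbb E\log\sum_we^{z_w}-\mathbb E\big[\sigma(s(A))J(B_1)\big]+(\text{a linear function of }B_0,B_1).\tag{13}$$
By Lemma 3(i), both $\mathbb Es(X)^2$ and $\mathbb EJ(X)^2$ are at most $C\|X\|^2$.

Let $W$ be a critical point of $\mathcal L_\lambda$, and let $\delta=\operatorname{dist}(W,\mathcal S)$. Lemma 6, applied to the constant trajectory, gives $|W|_{\rm op}\le R=C\lambda^{-q}$. Below, $O(\cdot)$ and $o(1)$ refer to $d\to\infty$ with $\lambda$ fixed, uniformly over critical points.

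**The softmax denominator is negligible.** Let $v$ be a bounded function of the embedded input. Then
$$\mathbb E\sum_wP_w\langle e_w,v\rangle^2=O(1/d).$$
Indeed, $P_w\le e^{|z|}/d$ handles the common tokens and the rare input tokens, and Lemma 4 handles the fresh tokens.

Along a direction of operator norm $O(1)$, the derivatives $\dot z$ and $\ddot z$ are such functions. The first two derivatives of $\log\sum_we^{z_w}$ are
$$\sum_wP_w\langle e_w,\dot z\rangle,\qquad\operatorname{Var}_{w\sim P}\langle e_w,\dot z\rangle+\sum_wP_w\langle e_w,\ddot z\rangle .$$
By Cauchy–Schwarz, both have expectation $o(1)$.

**Attention is nearly uniform.** For a symmetric matrix $X$ supported on $\mathbb U^{(t)}$,
$$J(X)=\tfrac12\big(e_{w_2}^\top Xe_{w_2}-e_{w_1}^\top Xe_{w_1}\big).\tag{14}$$
On common inputs this vanishes for $X\in\operatorname{span}\{\mathbf I^{(t)},\mathbf C\}$. On rare inputs it depends only on the traceless part of $X$. By the spherical case of Lemma 3(iii), its mean square is then $O(1/d)$ whenever $|X|_{\rm op}=O(1)$.

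Splitting $B_1$ into its projection onto the IMIR and the remainder, we obtain
$$\mathbb E|J(B_1)|\le C\delta+o(1).$$
The derivative of $\mathcal L_\lambda$ along $(A,0,0)$ vanishes. Since $|x\sigma'(x)|\le1$, equation (13) gives
$$\lambda\|A\|^2=\mathbb E\big[\sigma'(s(A))\,s(A)\,J(B_1)\big]+o(1)\le C\delta+o(1).$$
As $|\sigma'(x)-\frac14|\le x^2$, it follows that
$$\mathbb E\big|\sigma'(s(A))-\tfrac14\big|\le C\delta/\lambda+o(1).$$

**A direction of negative curvature.** Choose signs $\chi_a\in\{\pm1\}$ with sum zero, and let $Z=\sum_a\chi_ae_ae_a^\top$. Then $|Z|_{\rm op}\le1$, $\|Z\|\le1$ and $e_a^\top Ze_b=\chi_a1_{a=b}+O(1/d)$. On a common input $(w_1,w_2)=(b,a)$,
$$s(Z)=\chi_a+O(1/d),\qquad J(Z)=\tfrac12(\chi_a-\chi_b)+O(1/d),$$
and $\mathbb E[\chi_a\chi_b]=O(1/d)$. On rare inputs, $s(Z)$ is bounded and $J(Z)$ has mean square $O(1/d)$ by (14). Thus $\mathbb E[s(Z)J(Z)]=f/2+o(1)$.

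Along $\Delta=(Z,0,Z)$, equation (13) now gives
$$\begin{aligned}\mathcal L_\lambda''(W)[\Delta,\Delta]&=\lambda\|\Delta\|^2-2\,\mathbb E\big[\sigma'(s(A))s(Z)J(Z)\big]-\mathbb E\big[\sigma''(s(A))s(Z)^2J(B_1)\big]+o(1)\\&\le2\lambda-f/4+C\delta/\lambda+o(1).\end{aligned}$$
For $d\ge d_0$, every critical point with $\delta<c\lambda(f-8\lambda)$ therefore has a negative Hessian eigenvalue.

**Every trajectory converges.** The function $\mathcal L_\lambda$ is real analytic, since it averages a jointly analytic function over a compact set of embeddings. By Lemmas 2 and 5, its Hessian has norm at most $K_R$ on the convex set $|W|_{\rm op}\le R$. Choose $\eta_0\le\min\{c\lambda,1/(2K_R)\}$. By Lemma 6, every trajectory eventually stays in this set, where
$$\mathcal L_\lambda(W_t)-\mathcal L_\lambda(W_{t+1})\ge\tfrac12\|\nabla\mathcal L_\lambda(W_t)\|\,\|W_{t+1}-W_t\| .$$
By [15, Theorem 3.2], a bounded sequence converges if it satisfies such an inequality for an analytic function and does not move when the function value is unchanged. Both conditions hold here. The limit is a critical point, by (1).

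**Almost no trajectory converges to a saddle.** We follow the argument of [16]. At a critical point with a negative Hessian eigenvalue, the update map is a local diffeomorphism whose derivative has an eigenvalue greater than one. The center-stable manifold theorem [17, Theorem III.7] gives a neighborhood such that all points whose forward orbits remain in it lie on a submanifold of positive codimension. Countably many such neighborhoods cover these critical points.

The update map is analytic, and its Jacobian determinant is not identically zero. So preimages of null sets are null. The initializations converging to such critical points therefore form a null set. Every other limit is at distance at least $c\lambda(f-8\lambda)$ from $\mathcal S$. ∎

## C Proof of Theorem 4

**The update is Lipschitz.** On the ball $|W|_{\rm op}\le R$, the gradient $\nabla\mathcal L$ has operator norm at most $K_R$, by (8) and (11). It is $K_R$-Lipschitz there, by Lemmas 2 and 5.

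Each matrix of $W(\theta)$ is a product of boundedly many weight matrices, their transposes and fixed contractions. By the chain rule, each matrix of $\nabla_\theta\mathcal L(W(\theta))$ is a sum of boundedly many such products, each with one further factor from $\nabla\mathcal L(W(\theta))$ or its transpose. Change one factor at a time, and use $|XYZ|_F\le|X|_{\rm op}|Y|_F|Z|_{\rm op}$. This shows that on $\mathcal B=\{|\theta|_{\rm op}\le R\}$, both $W(\theta)$ and $\nabla_\theta\mathcal L(W(\theta))$ are $K_R$-Lipschitz and have operator norm at most $K_R$. None of these constants depends on $D$.

Let $\tilde\theta_t$ be the trajectory obtained by projecting onto the convex set $\mathcal B$ at initialization and after every step. It equals $\theta_t$ whenever $\max_{s\le t}|\theta_s|_{\rm op}\le R$. The projection is $1$-Lipschitz, so $\theta_0\mapsto W(\tilde\theta_t)$ is globally Lipschitz in Frobenius norm, with constant $\Lambda_t=K_Re^{K_R\eta t}$.

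**The mean lies on the IMIR.** Extend $g\in G$ to $\mathbb R^D$ by the identity on $\mathbb U^\perp$, and let it act by
$$(W_Q,W_K,W_V,W_P,\bar W)\mapsto(W_Qg^\top,\;W_Kg^\top,\;W_Vg^\top,\;gW_P,\;g\bar Wg^\top).$$
This action is orthogonal and preserves both $\mathcal B$ and the initial Gaussian law. It sends each circuit matrix $X$ to $gXg^\top$, so it preserves the loss by Lemma 1 and commutes with the projected update. Hence $W_t^*=\mathbb EW(\tilde\theta_t)$ is fixed by $G$, and $W_t^*\in\mathcal S$.

**Concentration.** A $\Lambda$-Lipschitz function of independent $\mathcal N(0,1/D)$ variables differs from its mean by more than $s$ with probability at most $2e^{-Ds^2/(2\Lambda^2)}$ [18, Theorem 5.6]. Apply this to $u^\top Xv$ for each $X\in W(\tilde\theta_t)$, with $\Lambda=\Lambda_t$. A union bound over the pairs, matrices and times proves the inequality.

Finally, each initial matrix has at most $D$ rows and columns, so its expected operator norm is at most $2$ [19, Theorem 7.3.1]. By the same concentration inequality, $|\theta_0|_{\rm op}\le3$ with probability at least $1-Ce^{-cD}$. On this event, the gradient bound above gives $|\theta_t|_{\rm op}\le\bar R_t$, where $\bar R_0=3$ and $\bar R_{t+1}=\bar R_t+\eta K_{\bar R_t}$. Taking $R=\bar R_T$ proves the last assertion. ∎
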